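# CROSS-VALIDATED CONDITIONAL DENSITY ESTIMATION WITH MANY IRRELEVANT COVARIATES: A DIMENSION THRESHOLD AND A LIMIT LAW

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hall, Racine and Li (2004) showed, in fixed dimension and for a constrained search, that least-squares cross-validation smooths irrelevant covariates out of a kernel estimator of a conditional density. We determine how many such covariates it can handle, and the rate and limit law of their removal. We treat bounded variables, smooth densities and piecewise polynomial kernels, under nondegeneracy conditions. There are $p\ge1$ relevant continuous covariates, all trimmed by the weight function. The $d$ irrelevant covariates are independent of the response and the relevant covariates, and form independent groups of finitely many types. When the covariate smoothing parameters are unconstrained and the response bandwidth is at most $n^{-\epsilon}$, cross-validation is asymptotically optimal for $d\le c\log^2n$ and fails for $d\ge C\log^2n$. A lower bound $n^{\epsilon-1}$ on the response bandwidth raises the threshold to a power of $n$, with exponent of order $\epsilon$. Below these thresholds the irrelevant smoothing parameters, suitably scaled, converge to the projection of a normal vector onto an orthant. A covariate that is independent of all the others is removed exactly with limiting probability $\frac12$. If it is continuous and is retained, its Epanechnikov bandwidth has exact order $n^{(p+1)/(4p+20)}$.

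**KEYWORDS.** Bandwidth choice, boundary asymptotics, categorical data, growing dimension, kernel methods, variable selection.

**SHORT TITLE.** Many irrelevant covariates.

## 1. INTRODUCTION

A kernel estimator of a conditional density can discard a covariate by smoothing it completely. Hall, Racine and Li (2004), henceforth HRL, discovered that least-squares cross-validation does this unaided. By their Theorem 4.1, the smoothing parameters of relevant covariates are asymptotically optimal, while those of irrelevant covariates approach the upper ends of their ranges. The number of covariates is fixed, and the search is restricted by inequalities whose formulation involves the set of relevant ones. This leaves three questions. How many irrelevant covariates can be tolerated? How quickly are they smoothed out? How often are they removed altogether?

We answer these questions when the irrelevant covariates are independent of the other variables and fall into independent groups. Suppose the only restriction on the search is HRL's upper bound $h\le n^{-\epsilon}$ on the response bandwidth. Then the critical number of irrelevant covariates has exact order $\log^2n$.

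The mechanism is as follows. Any sample contains pairs of nearly equal responses. With a large multiple of $\log^2n$ irrelevant covariates, the smoothing parameters can be tuned so that the members of a few such pairs predict one another, while the other weights remain diffuse. The criterion then rewards a minute response bandwidth. With a small multiple of $\log^2n$ covariates, the variance incurred by this tuning always exceeds the reward. Requiring $h\ge n^{\epsilon-1}$ limits the reward, and polynomially many covariates can then be handled.

Below the threshold, complete smoothing is a boundary point of the parameter space. The criterion has there a deterministic limiting curvature and a random slope, centred at zero. For a covariate independent of all the others, the minimum lies on the boundary about half the time. Otherwise the covariate retains a small influence. With one relevant continuous covariate and the Epanechnikov kernel, a retained irrelevant bandwidth grows only like $n^{1/12}$.

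Besides HRL's constraints on the covariate bandwidths, we dispense with their condition (4.5), introduced to exclude uniformly distributed irrelevant covariates. In other respects we assume more than they do: bounded variables, at least one relevant continuous covariate, Hölder-continuous second derivatives, piecewise polynomial covariate kernels, and a Lipschitz weight of product form. We do not treat irrelevance in the sense of conditional independence.

Section 2 defines the criterion and section 3 finds the smallest attainable error. The main theorems are stated in section 4 and proved in sections 5–7.

Hall, Li and Racine (2007) proved the regression counterpart of HRL's theorem. The closest precursor of our limit law is the work of Ouyang, Li and Racine (2009), who showed that in purely categorical regression an irrelevant regressor is smoothed out with positive limiting probability. Conn and Li (2019) obtained an oracle inequality and multi-index rates for $K$-fold cross-validated kernel regression. Moriyama (2026) derived rates for conditional density estimators with large deterministic bandwidth matrices. Efromovich (2010) and Nguyen, Lacour and Rivoirard (2022) adapt to irrelevant covariates by other procedures. We know of no earlier dimension threshold for HRL's criterion, nor of a limit law for its diverging bandwidths.

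Several of our ideas have classical antecedents. Stone (1984) treated unconstrained cross-validation for unconditional densities, and Silverman (1986) described its collapse on tied data. Conditioning on the design to compare criterion and risk follows Li (1987). Hall and Marron (1987) obtained limit laws for bandwidths from the derivative of the criterion. Projected normal limits at a boundary go back to Chernoff (1954).

## 2. METHODOLOGY

We observe $n$ independent copies $(X_i,Z_i,Y_i)$ of $(X,Z,Y)$. The relevant vector $X=(X^{\rm c},X^{\rm d})$ has $p\ge1$ continuous and $q\ge0$ discrete components, and the law of $(X,Y)$ is fixed. The irrelevant vector $Z$ has $d=d_n\ge1$ components, of either kind. Write $m(x)$, $f(x,y)$ and $g(y|x)$ for the marginal, joint and conditional densities. Integrals over $x$ include summation over the atoms of $X^{\rm d}$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(dy)$, and $|\cdot|_r$ is the $\ell_r$ norm of a vector.

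Of the kernels we assume that:

> $K(u)=K(0)\,\psi(|u|^\nu)$ is a probability density, where $\nu\ge1$, $\psi$ vanishes on $[1,\infty)$ and is a strictly decreasing polynomial on $[0,1]$, and $\psi'(0)<0$; and $L$ is a symmetric Lipschitz density, supported on $[-1,1]$ and maximal at 0. (2.1)

The Epanechnikov, biweight and triweight kernels satisfy (2.1) with $\nu=2$.

After constants are cancelled, a continuous covariate contributes the factor $\psi(t|z-z'|^\nu)$ to the product kernel, where $t=(\text{bandwidth})^{-\nu}\in[0,\infty)$. A discrete covariate with $r$ categories, and HRL's smoothing parameter $\lambda\in[0,(r-1)/r]$, contributes
$$1-t\,I(z\ne z'),\qquad t=1-\frac{\lambda}{(r-1)(1-\lambda)}\in[0,1].$$
In both cases $t=0$ means that the covariate is removed exactly.

We describe the smoothing of $Z$ by $t=(t_1,\dots,t_d)$, and that of $(Y,X)$ by
$$s=(s_0,\dots,s_{p+q})=(h^2,h_1^2,\dots,h_p^2,\lambda_1,\dots,\lambda_q).$$
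This division is notational only. Put $\theta=(s,t)$. Let $K_{ik}$ be the product of the factors for $(X_i,X_k)$, and $\pi_{ik}=\pi_t(Z_i,Z_k)$ the product for $(Z_i,Z_k)$. With $L_h=h^{-1}L(\cdot/h)$, $L_k=L_h(\cdot-Y_k)$ and $W_{ii}=0$, the leave-one-out estimator at $(X_i,Z_i)$ is
$$\hat g_i=\sum_kW_{ik}L_k,\qquad W_{ik}=\frac{K_{ik}\pi_{ik}}{\sum_{l\ne i}K_{il}\pi_{il}}\quad(k\ne i).$$
For weights $\omega_i=w(X_i)\,v(Z_i)$, HRL's criterion and the corresponding average squared error are
$$\mathrm{CV}(\theta)=\frac1n\sum_i\omega_i\{\|\hat g_i\|^2-2\hat g_i(Y_i)\},\qquad \mathrm{ASE}(\theta)=\frac1n\sum_i\omega_i\|\hat g_i-g_i\|^2,$$
where $g_i=g(\cdot|X_i)$. Call row $i$ of the matrix $W$ *active* if $\omega_i>0$.

Fix $0<\epsilon<1/(p+5)$. Let $\Theta_0$ consist of all $\theta$ with $0<h\le n^{-\epsilon}$ for which the active rows have nonzero denominators. Let $\Theta_1$ be the subset on which $h\ge n^{\epsilon-1}$.

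## 3. SQUARED ERROR PROPERTIES

### 3.1. Main result

Our assumptions on the distributions and weights are these:

> $X$ and $Y$ are bounded; $m$, $g$ and $\partial^2g/\partial y^2$ are bounded; $w\not\equiv0$ is a nonnegative Lipschitz function of $x^{\rm c}$; and for $x^{\rm c}$ in a neighbourhood of $\operatorname{supp}w$ and each atom $x^{\rm d}$, $m$ is bounded away from zero and $m,g$ have Hölder-continuous second derivatives in $(x^{\rm c},y)$. (3.1)

> $Z$ is independent of $(X,Y)$, and its components form independent groups whose laws belong to a fixed finite list. Each component is bounded and nonconstant, and has a bounded density if it is continuous. Each listed law gives mass at least $cr^C$ to every ball of radius $r\le1$ centred in its support, for constants $c,C>0$. (3.2)

> Either $v\equiv1$, or $v$ is a nonnegative Lipschitz function of the continuous components of one group, called the trimmed group, whose density is bounded away from zero where $v>0$; and $Ev(Z)=1$. (3.3)

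For fixed $d$ there may be a single group, so no independence within $Z$ is needed. When $d$ grows, the weight trims a fixed set of covariates that includes the relevant continuous ones. For example, one may trim all of a fixed number of continuous covariates while the number of categorical ones grows.

Let $\mu_s(\cdot|x)=E\{K_{12}\,g(\cdot|X_2)\mid X_1=x\}/E(K_{12}\mid X_1=x)$. The following is HRL's identifiability condition (4.6), with infinite bandwidths included:

> $E\{w(X)\|\mu_s(\cdot|X)-g(\cdot|X)\|^2\}$ is bounded away from zero whenever $\max(s_1,\dots,s_{p+q})$ is. (3.4)

Put $\kappa=\int K^2$ and $\kappa_L=\int L^2$. With subscripts on $f$, $m$ and $g$ denoting derivatives, define
$$B_0=\tfrac12\,g_{yy}\int u^2L,\qquad B_j=\frac{f_{jj}-m_{jj}\,g}{2m}\int u^2K\quad(1\le j\le p),$$
$$B_{p+j}(x,y)=\frac{1}{(r_j-1)\,m(x)}\sum_{u}\{f(x^{\rm c},u,y)-m(x^{\rm c},u)\,g(y|x)\}\quad(1\le j\le q).$$
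Here $r_j$ is the number of categories, and $u$ differs from $x^{\rm d}$ in the $j$th place only. Let
$$\chi(a)=E\Big\{w(X)\Big\|\sum_ja_jB_j(X,\cdot)\Big\|^2\Big\}+\Omega(a),\qquad \Omega(a)=\frac{\kappa^p\kappa_L\int w\,dx}{(a_0\cdots a_p)^{1/2}}.$$
As in HRL's (4.3), we assume that:

> $\chi$ has a unique minimiser $a^0$ in $(0,\infty)^{p+1}\times[0,\infty)^q$. (3.5)

Write $\rho=n^{-1/(p+5)}$.

**Theorem 3.1.** *Assume (2.1) and (3.1)–(3.5). There is $c_2>0$, not depending on $\epsilon$, such that if $d\le n^{c_2\epsilon}$ then $\rho^{-4}\inf_{\Theta_0}\mathrm{ASE}\to\chi(a^0)$ in probability.*

### 3.2. Proof of Theorem 3.1

*Step (i): Conventions and tools.* Put $\ell=d\log^2n$, so that $n^{Cd}e^{-\ell}\to0$ for every $C$. The letters $c,C$ denote positive constants, and $\delta_n$ denotes a sequence $Cn^{-c\epsilon}$ whose $c$ does not depend on $\epsilon$. All may change from line to line. For small $c_2$, the finitely many powers of $\ell$ that occur can be absorbed into $\delta_n$. Inequalities between random quantities are asserted on an event of probability tending to 1, simultaneously for all active rows and all parameters in the stated range.

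We use four known results.

(a) Let independent, centred vectors in a Hilbert space have norms at most $b$ and total second moment $\sigma^2$. Their sum has norm at most $C(\sigma x^{1/2}+bx)$, except with probability $2e^{-x}$. This is Bernstein's inequality (Pinelis, 1994).

(b) Let $u_{ik}$ be a function of the $i$th and $k$th of $n$ independent variables, with $|u_{ik}|\le b$. Suppose that, given either argument, it has mean zero and second moment at most $\sigma_{ik}^2$. Then for $x\ge1$, except with probability $Ce^{-x}$,
$$\Big|\sum_{i\ne k}u_{ik}\Big|\le Cx^2\Big\{\Big(\sum\sigma_{ik}^2\Big)^{1/2}+b\Big\}.\tag{3.6}$$
This follows from Theorem 3.3 of Giné, Latała and Zinn (2000) and the decoupling inequality of de la Peña and Montgomery-Smith (1995).

(c) Any $N$ real polynomials of degree at most $D$ in $k\le N$ variables take at most $(CDN/k)^k$ sign patterns (Warren, 1968).

(d) Suppose a class of sets cuts out at most $n^{Cd}$ subsets from any $2n$ points. Then its empirical probabilities are uniformly within $C'(\ell/n)^{1/2}$ of the true ones, except with probability $e^{-\ell}$ (Vapnik and Chervonenkis, 1971).

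Once the signs of the numbers $1-t_j|z_j-z_j'|^\nu$ are fixed, $\pi_t(z,z')$ is a polynomial in $t$ of degree $O(d)$. By (c), for each $z$ the sets $\{z':\pi_t(z,z')>u\}$ therefore satisfy the hypothesis of (d).

Parametrise the relevant factors in the same way, and apply (c) to $K_{ik}\pi_{ik}-u\sum_{l\ne i}K_{il}\pi_{il}$, with $u$ on a grid of mesh $n^{-20}$ in $[0,1]$. It follows that, given the covariates, the attainable arrays of active rows have an entrywise $n^{-20}$-net of size $n^{Cd}$.

All spacings between the responses, and between the values of each component of $X^{\rm c}$, exceed $n^{-3}$. Hence each $h_j\ge n^{-3}$ on $\Theta_0$. If $h<n^{-3}$ then $\mathrm{CV}\ge0$, and ASE diverges because $\|\hat g_i\|^2\ge\kappa_L/(nh)$. From now on we take $h\ge n^{-3}$.

*Step (ii): Conditional bias.* Let $I_{ik}$ indicate that each component of $X_k^{\rm c}$ is within its bandwidth of the same component of $X_i^{\rm c}$. Put $J=\prod_{j=1}^p\min(h_j,1)$, and let $E_i$ and $P_i$ be conditional on $(X_i,Z_i)$. By (3.1), each of $E_iI_{ik}$, $E_iK_{ik}$ and $E_iK_{ik}^2$ lies in $[cJ,CJ]$.

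Write $\mu_i=\mu_s(\cdot|X_i)$ and $A_u=\{k\ne i:\pi_{ik}>u\}$. Then
$$\Big|\frac{|A_u|}{n-1}-P_i\{\pi_t(Z_i,Z)>u\}\Big|\le C(\ell/n)^{1/2},\tag{3.7}$$
$$\Big|\sum_{k\in A_u}(\varphi_k-E_i\varphi_k)\Big|\le C\{(\ell|A_u|J)^{1/2}+\ell\}.\tag{3.8}$$
Here $\varphi_k$ is any of $I_{ik}$, $K_{ik}$, $K_{ik}^2$ and $K_{ik}(g_k-\mu_i)$. The last is centred, and is measured in $L_2$.

Indeed, (3.7) is (d). For (3.8), condition on $X_i$ and all the $Z_k$, so that at most $n^{Cd}$ sets $A_u$ occur. Apply (a) on a polynomially fine grid of $(h_j^{-1},\lambda_j)$. Then interpolate, using monotonicity for $I_{ik}$ and Lipschitz continuity for the other choices.

Define
$$V_i=\sum_kW_{ik}^2,\qquad b_i=L_h*\sum_kW_{ik}g_k-g_i,\qquad \beta_i=L_h*\mu_i-g_i.$$
Note that $\beta_i$ does not depend on $t$. We claim that
$$\|b_i-\beta_i\|^2\le C\ell^2V_i.\tag{3.9}$$
Put $Q^2=\sum_{k\ne i}K_{ik}^2\pi_{ik}^2$, and write
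$$\sum_{k\ne i}K_{ik}\pi_{ik}(g_k-\mu_i)=\int_0^\infty\sum_{k\in A_u}K_{ik}(g_k-\mu_i)\,du.$$
Let $u_0$ be the least $u\ge0$ with $|A_u|J\le C'\ell$, where $C'$ is large. By (3.8), at most $C\ell$ members of $A_{u_0}$ have $K_{ik}>0$. The Cauchy–Schwarz inequality therefore bounds the integral over $u\ge u_0$ by $C\ell^{1/2}Q$.

For $u<u_0$, (3.8) gives $Q^2\ge u^2\sum_{A_u}K_{ik}^2\ge cu^2|A_u|J$. Hence $u_0\le CQ$, and the rest of the integral has norm at most
$$C\ell^{1/2}\int_0^{CQ}\min(n^{1/2},Q/u)\,du\le C\ell Q.$$
Dividing by the denominator of row $i$ proves (3.9).

*Step (iii): The error in one row.* Put $R_i=\|\beta_i\|^2+\kappa_LV_i/h$. We show that
$$\|\hat g_i-g_i\|^2\ge R_i-\delta_n(R_i+h^4),\tag{3.10}$$
and that the matching upper bound holds if $\max_kW_{ik}^2\le\frac12h^{1/2}V_i$. By (3.9) and $h\le n^{-\epsilon}$, we may replace $\beta_i$ by $b_i$ in $R_i$.

Condition on the covariates. It suffices to treat $W$ in the net and $h$ on a grid of mesh $n^{-20}$, since this changes each term by $O(n^{-10})$ while $R_i\ge c/n$. We use (a) and (b) with $x=\ell$.

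With $e_k=L_k-L_h*g_k$ we have $\hat g_i-g_i=b_i+\sum_kW_{ik}e_k$. Expand the squared norm. Since $\|e_k\|^2=\kappa_L/h+O(1)$, the diagonal terms give $\{1+O(h)\}\kappa_LV_i/h$.

The linear term is at most $C\ell V_i^{1/2}\sup|b_i|$ in absolute value. As $b_i''$ is bounded, averaging over an interval of length $2u$ gives $\sup|b_i|\le C(u^{-1/2}\|b_i\|+u^2)$. The choice $u=h^{9/10}$ bounds the linear term by $C\ell h^{1/20}(R_i+h^4)$.

The kernel $\langle e_k,e_l\rangle$ has conditional mean zero and conditional second moments at most $C/h$, and it lies in $[-C,C/h]$. By (3.6), pairs with $W_{ik}W_{il}\le h^{1/2}V_i$ contribute at most $C\ell^2h^{-1/2}V_i$ in absolute value. Over the other pairs, $\sum W_{ik}W_{il}\le V_i^2/(h^{1/2}V_i)$, so they contribute at least $-Ch^{-1/2}V_i$. Under the additional condition there are no such pairs. This proves both assertions.

*Step (iv): Size of the risk.* Define
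$$F=\sum_i\omega_iV_i,\qquad R=R(s,t)=\sum_i\omega_iR_i=\sum_i\omega_i\|\beta_i\|^2+\kappa_LF/h.$$
Since $V_i\ge1/\sum_{k\ne i}I_{ik}$, (3.8) gives the first of the inequalities
$$F\ge\frac{cn}{nJ+\ell},\qquad \sum_i\omega_i\|\beta_i\|^2\ge cn\min(|s|_1,1)^2.\tag{3.11}$$

For the second, Taylor expansion gives $\beta_i=\sum_js_jB_j(X_i,\cdot)+O(|s|_1^{1+c})$ for small $s$, uniformly in $y$. The quadratic part of $\chi$ cannot vanish at a nonzero $a\ge0$, for then $\chi(a^0+a)\le\chi(a^0)$, contrary to (3.5). The law of large numbers for its finitely many coefficients now settles the case of small $|s|_1$. For other $s$, use (3.4), the bound $\|L_h*\mu_i-\mu_i\|\le Ch^2$, and (a) on the grid of step (ii).

As $hJ\le|s|_1^{(p+1)/2}$ and $h\ell\le1$, (3.11) yields $R\ge cn(\rho^4+h^4)\ge cn^{1/3}$. Thus (3.10) gives
$$n\,\mathrm{ASE}\ge(1-\delta_n)R.\tag{3.12}$$
Also by (3.11), the inequality $R\le2n\rho^4\chi(a^0)$ forces $|s|_1\le C\rho^2$ and $hJ\ge c\rho^{p+1}$. It therefore places $a=s/\rho^2$ in a fixed compact box in $(0,\infty)^{p+1}\times[0,\infty)^q$. Enlarge the box to contain a relative neighbourhood of $a^0$, and let $\mathcal N$ be the corresponding set of $s$.

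*Step (v): Irrelevant covariates inflate the variance.* Suppose $T=(nJ/\ell)^{1/6}$ is large. We show that for each row there is $b>0$ such that $\bar\pi=\min\{b\,\pi_t(Z_i,Z),T\}$ satisfies
$$E_i\bar\pi^2\le1+C/T,\qquad \{V_i(s,0)/V_i(s,t)\}^{1/2}\le E_i\bar\pi+C/T.\tag{3.13}$$

Let $\mathbb P_0,\mathbb P_1,\mathbb P_2$ denote averages over $k\ne i$, with weights proportional to $I_{ik}$, $K_{ik}$ and $K_{ik}^2$ respectively. By (3.7) and (3.8), the distribution function of $\pi_{ik}$ under each is within $CT^{-3}$ of that of $\pi_t(Z_i,Z)$ under $P_i$.

Choose $b$ so that $\mathbb P_2(b\pi)^2=1$. The first inequality follows, and the left side of the second equals $\mathbb P_1(b\pi)$. Moreover $\mathbb P_0(b\pi>T)\le CT^{-2}$, so the Cauchy–Schwarz inequality gives $\mathbb P_1\{b\pi\,I(b\pi>T)\}\le C/T$. The truncated part is at most $E_i\bar\pi+CT^{-2}$. This proves (3.13).

Next, for all $b\ge0$ and all $z$ in the support of $Z$,
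$$E\min[\{b\,\pi_t(z,Z)-1\}^2,1]\ge c\min(|t|_\infty,1)^2.\tag{3.14}$$
By conditioning on the other groups, it suffices to consider the group containing the largest $t_j$. If $t_j$ exceeds a large constant, its factor vanishes with probability at least $c$, and (3.14) follows.

Otherwise, as the $j$th component is nonconstant, $\pi_t\le1-c't_j$ with probability at least $c$. On a small ball of fixed radius about $z$ we have $\pi_t\ge1-c't_j/2$, and this ball has probability at least $c$ by (3.2). Throughout one of these two events, $|b\pi_t-1|\ge c't_j/4$. This proves (3.14).

For $s\in\mathcal N$ we have $1/T\le\delta_n$. Combining (3.13) and (3.14) with the identity $2E_i\bar\pi=1+E_i\bar\pi^2-E_i(\bar\pi-1)^2$, we obtain
$$R(s,t)-R(s,0)\ge n\rho^4\{c\min(|t|_\infty,1)^2-\delta_n\},\qquad s\in\mathcal N.\tag{3.15}$$

*Step (vi): Local expansion.* Choose a small constant $t_*>0$ such that, for $|t|_1\le10t_*$, $\pi_t$ is a single polynomial in $t$ and $|\pi_t-1|\le\frac12$, even for complex $t$. Call $\{s\in\mathcal N,\ |t|_1\le3t_*\}$ the *local region*.

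There $W_{ik}\le C\rho^5$ and $V_i\ge c\rho^5$, so (3.10) is two-sided. By (3.7) and (3.8),
$$nh_1\cdots h_p\,m(X_i)\,V_i=\kappa^p\,\tau_t(Z_i)+O(\delta_n),\qquad \tau_t(z)=\frac{E\pi_t(z,Z)^2}{\{E\pi_t(z,Z)\}^2}.$$
Put $\bar\tau(t)=E\{v(Z)\tau_t(Z)\}$. Averaging over $i$, using (a) on a grid of $n^{Cd}$ values of $t$, gives throughout the local region
$$\rho^{-4}\mathrm{ASE}=\frac{R}{n\rho^4}+O(\delta_n)=\chi(a)+\Omega(a)\{\bar\tau(t)-1\}+O(\delta_n).\tag{3.16}$$
Taking $\theta=(\rho^2a^0,0)$ gives the upper bound in Theorem 3.1. The lower bound follows from (3.12), the definition of $\mathcal N$, (3.15), and (3.16) at $t=0$. ∎

## 4. PROPERTIES OF CROSS-VALIDATION

Our first theorem extends HRL's conclusions to growing dimension and to unconstrained smoothing of the covariates.

**Theorem 4.1.** *Assume (2.1) and (3.1)–(3.5). There are $c_1,c_2>0$, not depending on $\epsilon$, for which the following holds. Suppose that either*

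*(A) the search is over $\Theta_0$ and $d\le c_1\log^2n$; or*

*(B) the search is over $\Theta_1$ and $d\le n^{c_2\epsilon}$.*

*Then with probability tending to 1, CV attains its minimum. Any minimiser $\hat\theta=(\hat s,\hat t)$ satisfies, in probability,*
$$\rho^{-2}\hat s\to a^0,\qquad \sum_{j=1}^d\hat t_j\to0,\qquad \frac{\mathrm{ASE}(\hat\theta)}{\inf_{\Theta_0}\mathrm{ASE}}\to1.$$

To state the limit law, let $D_j(z,z')=|\psi'(0)|\,|z_j-z_j'|^\nu$ for a continuous component, and $D_j(z,z')=I(z_j\ne z_j')$ for a discrete one. The $j$th kernel factor is then $1-t_jD_j+O(t_j^2)$. With $Z'$ an independent copy of $Z$, define the $d$-vectors
$$\xi(z,z')=D(z,z')-ED(z,Z),\qquad \alpha(z')=E\{v(Z)\,\xi(Z,z')\},$$
$$\phi(z,z')=v(z)\,\xi(z,z')-\alpha(z'),\qquad \bar\phi(z,z')=\tfrac12\{\phi(z,z')+\phi(z',z)\}.$$
Let $\mathcal K(u)=L(u_0)K(u_1)\cdots K(u_p)$, $B=\sum_ja_j^0B_j$ and $I_0=(a_0^0\cdots a_p^0)^{-1/2}\iint w^2g^2\,dx\,dy$. Put
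$$\sigma_1^2=I_0\int(\mathcal K-\mathcal K*\mathcal K)^2+E\big[w(X)^2\operatorname{var}\{B(X,Y)\mid X\}\big],\qquad \sigma_2^2=2I_0\int\mathcal K^2,$$
$$\Gamma=E\{v(Z)\,\xi\xi^{\rm T}\},\qquad \Sigma=\sigma_1^2\,E(\alpha\alpha^{\rm T})+\sigma_2^2\,E(\bar\phi\bar\phi^{\rm T}),$$
where $\xi$ and $\bar\phi$ are evaluated at $(Z,Z')$, and $\alpha$ at $Z'$. Both matrices are block diagonal, with one block for each group. We assume that:

> the blocks of $\Gamma$ are nonsingular. (4.1)

This excludes redundancies such as duplicated covariates. It holds automatically if the components of $Z$ are independent.

**Theorem 4.2.** *Assume (4.1) and the conditions of Theorem 4.1, and put $\gamma=n^{-(p+1)/(2p+10)}$. Then $\sum_j\hat t_j=O_p(d\gamma)$. For any fixed number of groups with given laws, and with $\hat t$, $\Gamma$ and $\Sigma$ restricted to those groups,*
$$\gamma^{-1}\hat t\ \to\ U=\operatorname*{argmin}_{u\ge0}\,\{\Omega(a^0)\,u^{\rm T}\Gamma u-2S^{\rm T}u\}$$
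*in distribution, where $S\sim\mathrm N(0,\Sigma)$ and $\Sigma$ is nonsingular. The indicators $I(\hat t_j=0)$ converge, jointly with $\gamma^{-1}\hat t$, to $I(U_j=0)$.*

Suppose the $j$th component of $Z$ is independent of the others. Then $\Gamma_{jl}=0$ for $l\ne j$, so $U_j=\max(S_j,0)/\{\Omega(a^0)\Gamma_{jj}\}$ and
$$P(\hat t_j=0)\to\tfrac12.$$
If that component is continuous, its bandwidth divided by $n^{(p+1)/\{2\nu(p+5)\}}$ converges in distribution, on $(0,\infty]$, to $U_j^{-1/\nu}$.

Now suppose every group is a single component. For fixed $d$, the number removed exactly is asymptotically binomial $(d,\frac12)$, so all are removed with limiting probability $2^{-d}$. If $d\to\infty$, the joint convergence for pairs shows that the proportion removed tends in probability to $\frac12$. A finite cross-validated bandwidth therefore does not by itself indicate relevance.

The last theorem shows that the bound on $d$ in (A), and the exponent in (B), are sharp up to constant factors.

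**Theorem 4.3.** *Assume (2.1) and (3.1)–(3.5). There are $C_1,c>0$ for which the following holds. Suppose that either*

*(A′) the search is over $\Theta_0$ and $d\ge C_1\log^2n$; or*

*(B′) the search is over $\Theta_1$ and $d\ge n^{3\epsilon}$.*

*Then $\inf\mathrm{CV}\to-\infty$ in probability. With probability tending to 1, every $\theta$ with $\mathrm{CV}(\theta)\le\inf\mathrm{CV}+1$ satisfies $|\rho^{-2}s-a^0|_1+|t|_1\ge c$. In case (A′), if also $d\le n^{c_2\epsilon}$, every such $\theta$ has $h\le n^{-3/2}$ and $\mathrm{ASE}(\theta)\ge cn^{1/2}$.*

## 5. PROOF OF THEOREM 4.1

*Step (i): Comparison of CV and ASE.* Put $\Delta_i(\varphi)=\varphi(Y_i)-\langle\varphi,g_i\rangle$ and $\mathrm{CV}_0=n^{-1}\sum_i\omega_i\{\|g_i\|^2-2g_i(Y_i)\}$. The latter does not depend on $\theta$, and converges in probability to a negative constant. We have
$$n(\mathrm{CV}-\mathrm{CV}_0-\mathrm{ASE})=-2\sum_i\omega_i\Delta_i(b_i)-2\sum_{i\ne k}\omega_iW_{ik}\Delta_i(e_k).$$
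For deterministic $\eta\ge\ell^{-3}$, let $M_\eta$ be the number of rows containing an entry with $\omega_iW_{ik}>\eta$. Argue on the net, as in step (iii) of section 3.2.

By (a), the first sum is at most $C\{(\ell R)^{1/2}+\ell\}$ in absolute value. In the second, $\Delta_i(e_k)$ has conditional mean zero, and both its size and its conditional second moments are at most $C/h$. By (3.6), coefficients not exceeding $2\eta$ at the net point contribute at most $C\ell^2\{(F/h)^{1/2}+\eta/h\}$. The others lie in at most $M_\eta$ rows, and each row of $W$ sums to 1. Since $R\ge cn^{1/3}$,
$$n\,|\mathrm{CV}-\mathrm{CV}_0-\mathrm{ASE}|\le\delta_nR+C(\ell^2\eta+M_\eta)/h.\tag{5.1}$$
With $\eta=\sup w\sup v$, the last term is at most $C\ell^2/h$. On $\mathcal N$ this is at most $\delta_nR$, because $F\ge c\rho^{-p}$ there.

*Step (ii): Few rows contain large weights.* Suppose $d\le c_1\log^2n$ with $c_1\le1$, and take $\eta=\ell^{-3}$. We shall prove that
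$$M_\eta\le Cc_1F\qquad\text{whenever }F<\ell^3,\tag{5.2}$$
where $C$ does not depend on $c_1$. Here $\ell\le\log^4n$, and the $o(1)$ terms below are uniform.

*Bounding $t$.* By (3.11), $J\ge c\ell^{-3}$, so $T=n^{1/6-o(1)}$ in (3.13). Since $V_i\ge1/|A_0|$, (3.7) and the bounded marginal densities show that the irrelevant bandwidths are also at least $c\ell^{-3}$.

For a group $G$, let $\pi_G$ be the product of its factors. Put $\Lambda_G=\min(\max_{j\in G}t_j,1)^2$ and $\Lambda=\sum_G\Lambda_G$. Call $G$ *small* if it is not the trimmed group and $\Lambda_G$ is below a small fixed constant. Call it *large* otherwise.

In row $i$, let $\tilde\pi_G=\pi_G/E_i\pi_G$. Three bounds hold:

- For every group, $E_i\tilde\pi_G^2\ge1+c\Lambda_G$, by (3.14).
- For small groups, $E_i\tilde\pi_G^3\le1+C\Lambda_G$, since $|\tilde\pi_G-1|\le C\Lambda_G^{1/2}$.
- For large groups, $E_i\pi_G\ge\ell^{-C}$, by (3.2).

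If $\Lambda\le(\log\log n)^2$, select all the groups. Otherwise select groups whose total $\Lambda_G$ is within 1 of $(\log\log n)^2$. Let $\Lambda'$ be the selected total, and $\pi'$ the product of the selected $\tilde\pi_G$. Then $E_i\pi'=1$, $E_i\pi'^2\ge e^{2c\Lambda'}$ and $E_i\pi'^3\le n^{o(1)}$.

Put $\Phi(y)=E_i\min(y\pi',T)^2$. For $0\le y\le T^{1/2}$,
$$\Phi(y)\ge y^2(E_i\pi'^2-T^{-1/2}E_i\pi'^3)\ge\tfrac12y^2e^{2c\Lambda'},$$
and hence $\Phi(y)\ge T/2$ for larger $y$. In both cases,
$$E_i\min(y\pi',T)\le Ce^{-c\Lambda'}\Phi(y)^{1/2}+CT^{-1/2}\Phi(y).$$
The variable $b\pi_t$ in (3.13) is $\pi'$ times an independent factor. Taking $y$ to be that factor and averaging gives $E_i\bar\pi\le Ce^{-c\Lambda'}$. As $V_i(s,0)\ge1/n$, (3.13) implies $F\ge ce^{c\Lambda'}$. Since $F<\ell^3$, all the groups were selected, and
$$\Lambda\le C\log\log n,\qquad \Lambda\le CF.\tag{5.3}$$

*Bounding the denominators.* Let $\tilde\pi_{ik}=\pi_{ik}/E_i\pi_{ik}$. Its third moment is $n^{o(1)}$, so $E_i\min(\tilde\pi,T)\to1$. By the comparison of distribution functions used for (3.13), $\mathbb P_1\tilde\pi\ge\frac12$. Hence
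$$W_{ik}\le n^{-1+o(1)}K_{ik}\tilde\pi_{ik}.\tag{5.4}$$
In the other direction, (3.7) gives $\sum_{k\ne i}\min(\tilde\pi_{ik},T)\le2n$. So either $\sum_{k\ne i}K_{ik}\tilde\pi_{ik}\le4n$, or at most $2n/T$ entries carry half the mass of the row, in which case $V_i\ge T/(8n)$. In either case,
$$\max_{k\ne i}K_{ik}\tilde\pi_{ik}\ge n^{2/3-o(1)}\quad\Longrightarrow\quad V_i\ge n^{-5/6-o(1)}.\tag{5.5}$$

*A large weight requires a large interaction.* Define
$$\zeta_j(z,z')=\xi_j(z,z')-E\xi_j(Z,z').$$
This function is symmetric, and has mean zero in each argument. Put $\Xi=-\sum t_j\zeta_j$, the sum being over the components of small groups.

For a small group, $\log\tilde\pi_G=-\sum_{j\in G}t_j\xi_j+O(\Lambda_G)$. By (5.3), there are $O(\log\log n)$ large groups. Writing $\pi^{\rm L}$ for the product of their factors, we deduce that
$$\tilde\pi_{ik}=n^{o(1)}\,\pi^{\rm L}_{ik}\exp\{\Xi_1(Z_k)+\Xi(Z_i,Z_k)\},\tag{5.6}$$
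for a function $\Xi_1$ not depending on $i$. We claim that
$$\omega_iW_{ik}>\eta\quad\Longrightarrow\quad \Xi(Z_i,Z_k)\ge\tfrac13\log n.\tag{5.7}$$

Suppose $(i,k)$ violates this. By (5.4), $K_{ik}\tilde\pi_{ik}\ge n^{1-o(1)}$. Let $X^+$ comprise $X$ and the trimmed group, if there is one. Consider rows $i'\ne k$ with the following three properties.

1. The discrete components of $X^+_{i'}$ agree with those of $X_i^+$. The continuous ones lie in the cube of side $\ell^{-4}$ that has a vertex at $X_i^+$ and extends, in each coordinate, towards $X_k^+$.
2. Each untrimmed large group of $Z_{i'}$ is within $\ell^{-4}$ of the same group of $Z_k$.
3. $\Xi(Z_{i'},Z_k)\ge-\log\log n$.

For a fresh observation these three events are independent. The first two have probability at least $n^{-o(1)}$, by (3.1)–(3.3), since the weight exceeds $\eta/2$ throughout the cube. The third has probability at least $\frac12$, by Chebyshev's inequality and (5.3).

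Their intersection is that of a box, balls within groups, and a half-space in the vector $\zeta(\cdot,Z_k)$. Conditionally on observation $k$, result (d) applies to the class of all such sets. So there are $n^{1-o(1)}$ such rows.

All covariate bandwidths are at least $c\ell^{-3}$. Hence in each such row, every factor of $K_{i'k}\pi^{\rm L}_{i'k}$ is at least half the corresponding factor in row $i$. By (5.6), $K_{i'k}\tilde\pi_{i'k}\ge n^{2/3-o(1)}$. Now (5.5) gives $F\ge n^{1/6-o(1)}$, a contradiction. This proves (5.7).

*Counting large interactions.* For an unordered pair $e=\{i,k\}$, put $\zeta_e=\zeta(Z_i,Z_k)\in\mathbb R^d$, so that $|\zeta_e|_2^2\le Cd$. For $e\ne e'$, the product $\zeta_e^{\rm T}\zeta_{e'}$ is a sum over groups of independent, bounded, centred variables. By Hoeffding's inequality, all these products are at most $C(d\log n)^{1/2}$.

Suppose $N$ pairs satisfy $\Xi\ge\frac13\log n$. Summing over them and using the Cauchy–Schwarz inequality,
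$$N^2\log^2n\le C\Lambda\Big|\sum_e\zeta_e\Big|_2^2\le C\Lambda\{Nd+N^2(d\log n)^{1/2}\}.$$
By (5.3), the last term is $o(N^2\log^2n)$. Hence $N\le C\Lambda d/\log^2n\le Cc_1F$. Since (5.7) gives $M_\eta\le2N$, we obtain (5.2).

*Step (iii): Completion.* We first check that, for a suitable $\eta$, the last term of (5.1) is always at most $R/4$.

- If $F\ge\ell^3$, then $\ell^2/h=o(R)$.
- If $F<\ell^3$ in case (B), then (3.11) gives $h_1\ge c\ell^{-3}$ and $R\ge cn\ell^{-12}$, whereas $\ell^2/h\le\ell^2n^{1-\epsilon}$.
- If $F<\ell^3$ in case (A), take $\eta=\ell^{-3}$. By (5.2) and $F\ge c$, the term is at most $C(\ell^{-1}+c_1)F/h$. This suffices when $c_1$ is small.

Let $\theta$ be any point with $\mathrm{CV}(\theta)\le\mathrm{CV}(\rho^2a^0,0)$. The right side is negative, so $h\ge n^{-3}$. By (3.12), (3.16) and (5.1), $R\le2n\rho^4\chi(a^0)$, and hence $s\in\mathcal N$. Using the sharper form of (5.1) on $\mathcal N$, together with (3.15) and (3.16), we find that
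$$\chi(a)-\chi(a^0)+c\min(|t|_\infty,1)^2\le\delta_n.$$

On a compact box, $\chi-\chi(a^0)$ is continuous and semialgebraic, and vanishes only at $a^0$. By Łojasiewicz's inequality (Bochnak, Coste and Roy, 1998, Corollary 2.6.7), it is at least $c|a-a^0|_1^C$. Also $|t|_1\le d|t|_\infty$. Therefore
$$|a-a^0|_1+|t|_1\le\delta_n.\tag{5.8}$$
All such $\theta$ lie in the compact local region, on which CV is continuous, so the minimum is attained. The theorem follows from (5.8), (3.16) and Theorem 3.1. ∎

## 6. PROOF OF THEOREM 4.2

Note that $n\rho^4\gamma^2=1$. Write $\Omega_0=\Omega(a^0)$.

*Step (i): Curvature.* By (3.16) and (5.1), the function
$$H(t)=\rho^{-4}(\mathrm{CV}-\mathrm{CV}_0)-\chi(a)-\Omega(a)\{\bar\tau(t)-1\}$$
is $O(\delta_n)$ on the local region. By the choice of $t_*$, it extends holomorphically to complex $t$ with $|t|_1<10t_*$, where it is $O(n^C)$.

Fix a real $t\ge0$ with $|t|_1\le t_*$. Add $t_*u$ to its $j$th coordinate and $t_*u'$ to its $l$th, allowing $j=l$. As a function of $(u,u')$, $H$ is holomorphic on the polydisc of radius 4. Its Taylor polynomial of degree $C\log n$ in each variable therefore approximates it to within $n^{-1}$ on $[0,1]^2$.

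Markov's inequality states that a polynomial $P$ of degree $N$ satisfies $\sup_{[0,1]}|P'|\le2N^2\sup_{[0,1]}|P|$. Applying it in each variable gives $\partial_j\partial_lH(t)=O(\delta_n\log^4n)$.

The Hessian of $\bar\tau$ at 0 is $2\Gamma$, and its third derivatives are bounded, by Cauchy's estimates. Consequently, on the set (5.8),
$$\partial_j\partial_l\,\mathrm{CV}=2\rho^4\{\Omega_0\Gamma_{jl}+O(\delta_n)\}.\tag{6.1}$$

*Step (ii): Slope.* In this step and the next, $W_{ik}$, $b_i$ and $\hat g_i$ are evaluated at $t=0$, and so depend only on the pairs $O_i=(X_i,Y_i)$. Put $w_i=w(X_i)$ and
$$c_{ik}=w_iW_{ik}\{(L_k-\hat g_i)(Y_i)-\langle L_k-\hat g_i,\hat g_i\rangle\},\qquad c_k=\sum_ic_{ik}.$$
At $t=0$ we have $\partial_j\hat g_i=-\sum_kW_{ik}D_j(Z_i,Z_k)(L_k-\hat g_i)$. Since $\sum_kc_{ik}=0$, we may replace $D$ by $\xi$. This gives the exact identity
$$S_n(s):=-\tfrac12n\gamma\,\nabla_t\mathrm{CV}(s,0)=-\gamma\Big\{\sum_kc_k\,\alpha(Z_k)+\sum_{i\ne k}c_{ik}\,\phi(Z_i,Z_k)\Big\}.\tag{6.2}$$
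Here $\alpha$ is centred, and $\phi$ has mean zero in each argument.

Write $A\prec b$, or $A=O_\prec(b)$, if $P(|A|>n^cb)=O(n^{-C})$ for all $c,C>0$, uniformly in the indices and in deterministic $s$ with $|a-a^0|_1\le\delta_n$. Such bounds follow from (a) and (b) with $x=\log^2n$.

Call two indices *neighbours* if their values of $X^{\rm c}$ are within $C\rho$. Each index has $O_\prec(\rho^{-5})$ neighbours, of which $O_\prec(\rho^{-4})$ also have responses within $C\rho$ of its own.

Let $\varpi=w/m$, taken as zero off $\operatorname{supp}w$. At the bandwidths given by $s=\rho^2a^0$, define
$$K_n(x)=I(x^{\rm d}=0)\prod_jh_j^{-1}K(x_j^{\rm c}/h_j),\qquad \mathcal K_n(x,y)=K_n(x)L_h(y),\qquad \mathcal M_n=\mathcal K_n-\mathcal K_n*\mathcal K_n.$$
Bernstein's inequality and Lipschitz continuity give
$$\begin{aligned}w_iW_{ik}&=n^{-1}\varpi(X_k)\,K_n(X_i-X_k)+O_\prec(\delta_n\rho^5),\\ G_{kl}:=\sum_iw_iW_{ik}W_{il}&=n^{-1}\varpi(X_k)\,(K_n*K_n)(X_l-X_k)+O_\prec(\delta_n\rho^5).\end{aligned}\tag{6.3}$$
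All terms vanish for non-neighbours. Put $\bar e_i=\sum_lW_{il}e_l$. Similarly, for $w_i>0$ and uniformly in $y$,
$$b_i=\rho^2B(X_i,\cdot)+O_\prec(\delta_n\rho^2),\qquad \bar e_i\prec\rho^2.\tag{6.4}$$

We approximate the coefficients in (6.2) by quantities that do not depend on $s$:
$$\tilde c_{ik}=\frac{\varpi(X_i)+\varpi(X_k)}{2n}\,\mathcal K_n(O_i-O_k),\qquad \tilde c_k=\sum_{l\ne k}\vartheta_{kl}-\rho^2w_k\Delta_k\{B(X_k,\cdot)\},$$
where
$$\vartheta_{kl}=n^{-1}\varpi(X_k)\big[\mathcal M_n(O_k-O_l)-E\{\mathcal M_n(O_k-O_l)\mid O_k,X_l\}\big].$$
We claim that
$$\gamma^2\sum_{i\ne k}(c_{ik}-\tilde c_{ik})^2+\gamma^2\sum_k(c_k-\tilde c_k)^2\prec\delta_n.\tag{6.5}$$

By (6.4), $c_{ik}=w_iW_{ik}\{L_h(Y_i-Y_k)+O_\prec(1)\}$. So for neighbours,
$$c_{ik}-\tilde c_{ik}\prec\rho^5+\delta_n\rho^4\,I(|Y_i-Y_k|\le C\rho).$$
Counting neighbours gives the first half of (6.5).

For the second half, substitute $\hat g_i=g_i+b_i+\bar e_i$ to obtain
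$$\begin{aligned}c_k={}&\sum_l\{w_lW_{lk}\,e_l(Y_k)-G_{kl}\,(L_h*e_l)(Y_k)\}-\sum_iw_iW_{ik}\langle L_k-g_i,b_i\rangle\\&-\sum_iw_iW_{ik}\{\Delta_i(g_i+b_i)-\langle g_i,\bar e_i\rangle+\Delta_i(\bar e_i)-\|b_i+\bar e_i\|^2\}.\end{aligned}$$

Condition on the $X_i$, and consider the four terms on the second line. The first two are sums of $O_\prec(\rho^{-5})$ independent, centred variables of size $O_\prec(\rho^5)$, and so are $O_\prec(\rho^{5/2})$. The third is $O_\prec(\rho^{9/2})$, by (3.6). The fourth is $O_\prec(\rho^4)$, by (6.4).

By (6.3), (6.4) and Hölder continuity, the second sum on the first line equals $\rho^2w_k\Delta_k\{B(X_k,\cdot)\}+O_\prec(\delta_n\rho^2)$.

In the first sum, the term $l=k$ is $O_\prec(\rho^4)$. Condition also on $Y_k$. The other terms then differ from the $\vartheta_{kl}$ by independent, centred variables, of size $O_\prec(\delta_n\rho^4)$ and total variance $O_\prec(\delta_n^2\rho^4)$. Thus $c_k-\tilde c_k\prec\delta_n\rho^2$, which completes the proof of (6.5).

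Let $\tilde S_n$ be (6.2) with the new coefficients. Conditioning on the $O_i$ and applying (a), (b) and (6.5), we get $|S_n(s)-\tilde S_n|_\infty\prec\delta_n$. The function $S_n$ has a polynomially bounded Lipschitz constant, so a polynomially fine grid makes this bound uniform in $s$. Hence
$$|S_n(\hat s)-\tilde S_n|_2\to0\quad\text{in probability}.\tag{6.6}$$

*Step (iii): Asymptotic normality.* Given $O_k$, the $\vartheta_{kl}$ are independent and centred, and the centring changes their second moments by a factor $1+O(\rho)$. A change of variables therefore gives
$$E\,\gamma^2\sum_k\tilde c_k^2\to\sigma_1^2,\qquad E\,2\gamma^2\sum_{i\ne k}\tilde c_{ik}^2\to\sigma_2^2.$$

We have $\tilde c_k\prec\rho^2$ and $\sum_k|\vartheta_{kl}|\prec1$. So replacing one observation by an independent copy changes $\sum\tilde c_k^2$ by $O_\prec(\rho^2)$. It changes $\sum\tilde c_{ik}^2$ by $O_\prec(\rho^4)$. By the Efron–Stein inequality, both sums have variance $O(n^{1+c}\rho^4)$ for every $c>0$, which is $o(\gamma^{-4})$. Both limits thus hold in probability without the expectations.

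As $\tilde c_{ik}$ is symmetric, $\phi$ may be replaced by $\bar\phi$ in $\tilde S_n$. The linear and quadratic parts are uncorrelated. So the conditional covariance of $\tilde S_n$, given the $O_i$, converges to $\Sigma$, uniformly over blocks. In particular $|\tilde S_n|_2=O_p(d^{1/2})$.

To see that the blocks of $\Sigma$ are nonsingular, suppose $u^{\rm T}\Sigma u=0$. By continuity,
$$v(z)\,u^{\rm T}\xi(z,z')+v(z')\,u^{\rm T}\xi(z',z)=0$$
on the support. Taking $z'=z$ gives $v(z)\,u^{\rm T}ED(z,Z)=0$. It follows that $\{v(z)+v(z')\}\,u^{\rm T}D(z,z')=0$, and then that $v(z)\,u^{\rm T}\xi(z,z')=0$. Thus $u^{\rm T}\Gamma u=0$, and $u=0$ by (4.1).

Partition the range of $(X^{\rm c},Y)$ into $O(\gamma^{-2})$ cubes of side $\rho$. In a fixed linear combination of coordinates of $\tilde S_n$, collect terms according to the cube containing $O_k$. Within each cube, the squares of the $\tilde c_k$ and $\tilde c_{ik}$ sum to $O_\prec(1)$. By (a) and (b), each cube's contribution has conditional third absolute moment $O_\prec(\gamma^3)$.

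That contribution involves only those $Z_i$ whose $O_i$ lie in nearby cubes. Conditionally on the $O_i$, the contributions therefore have a dependency graph of bounded degree. For a standardised sum of $N$ centred variables with such a graph, and third absolute moments at most $b$, the Kolmogorov distance to the normal law is $O(Nb)$ (Chen and Shao, 2004, Theorem 2.7). Here this is $O_\prec(\gamma)$. Hence any fixed number of blocks of $\tilde S_n$ converge jointly to $\mathrm N(0,\Sigma)$.

*Step (iv): Minimisation at the boundary.* Put $\hat u=\hat t/\gamma$. By (6.1),
$$\tfrac12n\gamma\,\nabla_t\mathrm{CV}(\hat s,\hat t)=-S_n(\hat s)+(\Omega_0\Gamma+\mathcal E)\hat u,$$
where $\mathcal E$ has operator norm $O(d\delta_n)$. At a minimum over $t\ge0$, this vector is nonnegative and orthogonal to $\hat u$.

The eigenvalues of $\Gamma$ are bounded away from zero, because its blocks come from a finite list. Hence $|\hat u|_2\le C|S_n(\hat s)|_2=O_p(d^{1/2})$, which gives $|\hat t|_1=O_p(d\gamma)$.

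Let $\Pi(y)$ minimise $\Omega_0u^{\rm T}\Gamma u-2y^{\rm T}u$ over $u\ge0$. The same optimality conditions, with (6.6), show that
$$\hat u=\Pi\{S_n(\hat s)-\mathcal E\hat u\}=\Pi\{\tilde S_n+o_p(1)\}.$$
The map $\Pi$ acts separately on each block and is continuous. Within a block, its set of zero coordinates is locally constant off finitely many hyperplanes. These have probability zero under $\mathrm N(0,\Sigma)$, so the continuous mapping theorem completes the proof. ∎

## 7. PROOF OF THEOREM 4.3

In case (A′), take $h=n^{-7/4}$ and let $M$ be a large fixed integer. In case (B′), take $h=n^{\epsilon-1}$ and $M=\lceil n^{5\epsilon/4}\rceil$. Smooth out all the relevant covariates, so that $K_{ik}=1$. The constants $c,C$ below do not depend on $M$.

*Step (i): Nearly tied pairs.* Divide the sample into $M$ parts of nearly equal size. Each contains at least $cn/M$ observations with $\omega_i\ge c$. Divide the range of $Y$ into intervals of length $h/\log n$.

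If $k$ independent, identically distributed points fall into $N$ cells, the probability that no two share a cell is at most $\exp\{-k(k-1)/(2N)\}$. Since $n^2h/(M^2\log n)$ grows like a power of $n$, we can find $M$ disjoint pairs $\{i_r,k_r\}$ with
$$\omega_{i_r},\ \omega_{k_r}\ge c,\qquad |Y_{i_r}-Y_{k_r}|\le h/\log n.$$
Call these indices *special*, and the others *ordinary*. We condition on the $O_i$ and the trimmed group, which determine the pairs.

*Step (ii): Choice of $t$.* Let $d'=\lceil M^2\log^2n\rceil$. In case (B′), and in case (A′) if $C_1$ is large enough, there are $d'$ untrimmed groups with the same law. Take the same component from each, and set all other $t_j$ to zero.

For these components, $\sigma^2=E\zeta_j(Z,Z')^2$ is positive. Otherwise $D_j$ would be a symmetric additive function vanishing on the diagonal, and hence zero on the support. Define
$$t_j=\frac{2\log n}{d'\sigma^2}\Big\{M\sup|\zeta_j|-\sum_{r=1}^M\zeta_j(Z_{i_r},Z_{k_r})\Big\}.$$
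Then $t_j\ge0$, $|t|_\infty\to0$ and $\sum t_j^2\le C$. So, apart from a factor depending only on $i$,
$$\pi_{ik}=\exp\{\Psi_{ik}+O(1)\},\qquad \Psi_{ik}=-\sum_jt_j\,\xi_j(Z_i,Z_k).$$

Because $\zeta_j$ has mean zero in each argument, $E\Psi_{ik}=2\log n$ if $\{i,k\}$ is one of the chosen pairs, and $E\Psi_{ik}=0$ otherwise. The summands of $\Psi_{ik}$ are independent, and their squared bounds add to at most $C$. So $\Psi_{ik}-E\Psi_{ik}$ is sub-Gaussian with bounded parameter, and
$$\max_{i\ne k}|\Psi_{ik}-E\Psi_{ik}|\le C(\log n)^{1/2}.\tag{7.1}$$

*Step (iii): Value of the criterion.* By (7.1), each special row places mass $1-o(1)$ on its partner. Thus $\hat g_i(Y_i)\ge\{1-o(1)\}L(0)/h$, whereas $\|\hat g_i\|^2\le\kappa_L/h\le L(0)/h$. The special rows therefore contribute at most $-cM/h$ to $n\,\mathrm{CV}$.

Now let $i$ be ordinary. Given $Z_i$ and the special observations, the $\Psi_{ik}$ with $k$ ordinary are independent, centred and uniformly sub-Gaussian. Their average is $o(1)$, uniformly in $i$. Jensen's inequality gives $\sum_{k\ne i}e^{\Psi_{ik}}\ge n/2$, and so $W_{ik}\le Ce^{\Psi_{ik}}/n$. The ordinary rows thus contribute at most
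$$\frac{C}{n^2h}\sum_i\sum_ke^{2\Psi_{ik}}+\frac C{n^2}\sum_i\sum_{k\ne l}e^{\Psi_{ik}+\Psi_{il}}\,(L_h*L_h)(Y_k-Y_l),$$
where $i$ is ordinary and $k,l\ne i$.

The first term is at most $C/h$. For ordinary $k$ this follows from Chebyshev's inequality, conditionally on the special observations, since terms with disjoint indices are then independent. For special $k$ it follows from (7.1). The second term has expectation $O(n)$, because $Y$ has a bounded density. Altogether,
$$n\,\mathrm{CV}\le(C-cM)/h+O_p(n).$$
Hence $\inf\mathrm{CV}\le-n^{3/4}$ in case (A′), provided $M$ is large, and $\inf\mathrm{CV}\le-cn^{\epsilon/4}$ in case (B′).

*Step (iv): Completion.* If $s\in\mathcal N$ and $|t|_1\le t_*$ then, whatever the value of $d$, $W_{ik}(s,t)\le2W_{ik}(s,0)\le C\rho^5$. At most $C\rho^{-4}$ observations lie within $C\rho$ of $(X_i^{\rm c},Y_i)$. So $\hat g_i(Y_i)\le C$, and $\mathrm{CV}\ge-C$. No such point is within 1 of the infimum, which proves the second assertion.

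Finally, in case (A′) with $d\le n^{c_2\epsilon}$, (3.12) and (5.1) give $n\,\mathrm{CV}\ge-Cn-C\ell^2/h$. Any point within 1 of the infimum therefore has $h\le C\ell^2n^{-7/4}\le n^{-3/2}$. There $\|\hat g_i\|^2\ge\kappa_L/(nh)\ge\kappa_Ln^{1/2}$ in every active row, and so $\mathrm{ASE}\ge cn^{1/2}$. ∎
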